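# An equalized linear fusion filter of reduced dimension for $\mathbb T$-proper systems with unequal packet dropout rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tessarine fusion filters for systems with multiple packet dropouts owe their reduced dimension to the assumption that the real components linked by properness are lost at equal rates. This paper determines the cost of the reduction when the rates differ. We consider constant arrival probabilities in $(0,1)$ and time-invariant $\mathbb T_k$-proper systems, $k=1,2$, with nondecreasing state covariance. Any imbalance in the rates makes the worst-case ratio between the mean squared errors of the best $\mathbb T_k$-linear filter and the widely linear filter infinite. After a first-order equalizer, the worst-case ratio is exactly the largest quotient of the arithmetic and harmonic means of $(1-p)(2-p)/p^3$ over a set of linked components, where $p$ is the arrival probability. No system-independent, time-invariant linear equalizer that is causal and stable, with a causal stable inverse, has a smaller ratio.

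## 1. Introduction

When a packet is lost in a sensor network, the receiver often keeps the last value that arrived. Linear least-mean-squares (LLMS) estimators for this mechanism were obtained in [1]. Their centralized multi-sensor versions require the inversion of large matrices.

For four-dimensional signals, this burden can be lowered through properness. If a tessarine signal and its observations are jointly $\mathbb T_k$-proper, the optimal widely linear (WL) estimator can be computed from a vector of a quarter ($k=1$) or half ($k=2$) of the size [2,3]. This idea was applied to delayed and missing measurements in [4]. Fernández-Alcalá, Jiménez-López, Le Bihan and Cheong Took [5] extended it to multiple packet dropouts.

In the model of [5], each real component has its own dropout process, but the algorithm requires certain components to have exactly the same arrival probability. Since separate channels rarely have identical rates, a natural question arises: *how much accuracy must be given up to keep the reduced dimension when the rates differ?*

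Known comparisons between strictly and widely linear estimation do not settle this question. For improper complex signals in proper white noise, WL processing gains at most a factor of two [6]. The same factor holds for scalar Kalman filters with an improper initial state, while improper noises have been examined numerically [7]. For quaternions, closed-form expressions for the gain are given in [8]. Dropouts, however, both filter the signal and add a noise that depends on it. To our knowledge, no bound in terms of the dropout rates alone is available.

The contributions of this paper are the following:

1. An equalized fusion filter is given that has the dimension of the one in [5] and admits arbitrary constant probabilities in $(0,1)$.
2. Its worst-case loss is computed exactly over time-invariant proper systems with nondecreasing state covariance. These include the stationary systems and those started from rest, whether stable or not.
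3. Without equalization, the worst-case loss over this class is shown to be infinite under any imbalance.
4. The proposed equalizer is shown to be minimax among the system-independent equalizers of Definition 3.

Some ingredients are classical. Properness is treated as invariance under rotations, as in [9]. Replacing Bernoulli factors by an additive noise goes back to [10,11] and is implicit in the innovations of [5]. The quotient of arithmetic and harmonic means is the usual price of misweighting a mean [12]. The main new steps are a monotonicity inequality that removes the system from this quotient (Lemma A1) and the matching lower bound.

Section 2 contains the preliminaries, Section 3 formulates the problem, and Section 4 states the results. Examples and a discussion follow in Sections 5 and 6. The two theorems are proved in Appendices A and B.

### 1.1. Notations

Vectors and matrices are written in boldface. The superscripts $\mathtt T$ and $\mathtt H$ denote the transpose and the conjugate transpose. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\succeq$ is the positive semidefinite order. The ordinary imaginary unit is $\iota$. All signals and noises have zero mean and finite variance.

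## 2. Definitions and Preliminaries

The tessarines form the commutative algebra $\mathbb T$ with basis $1,\eta,\eta',\eta''=\eta\eta'$, where $\eta^2=-1$ and $\eta'^2=1$. We identify $\mathbf x\in\mathbb T^n$ with its real vector $(\mathbf x_r,\mathbf x_\eta,\mathbf x_{\eta'},\mathbf x_{\eta''})\in\mathbb R^{4n}$. The conjugates $\mathbf x^*$, $\mathbf x^\eta$, $\mathbf x^{\eta''}$ are obtained by applying the signs $(+,-,+,-)$, $(+,+,-,-)$, $(+,-,-,+)$.

Two random vectors are cross $\mathbb T_1$-proper if the tessarine matrix $\boldsymbol\Gamma_{\mathbf x\mathbf y^\nu}=E[\mathbf x(\mathbf y^\nu)^{\mathtt H}]$ vanishes for $\nu=*,\eta,\eta''$. They are cross $\mathbb T_2$-proper if it vanishes for $\nu=\eta,\eta''$.

Let $\mathbf U_h$ be the real matrix of multiplication by $h$, on tessarine vectors of any length. Thus
$$\mathbf U_\eta\mathbf x=(-\mathbf x_\eta,\mathbf x_r,-\mathbf x_{\eta''},\mathbf x_{\eta'}),\qquad \mathbf U_{\eta'}\mathbf x=(\mathbf x_{\eta'},\mathbf x_{\eta''},\mathbf x_r,\mathbf x_\eta).$$
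The groups $\mathcal G_1=\{\pm1,\pm\eta,\pm\eta',\pm\eta''\}$ and $\mathcal G_2=\{1,\eta'\}$ therefore act by signed permutations.

**Definition 1.** A real matrix $\mathbf L$ is *$\mathbb T_k$-linear* if $\mathbf L\mathbf U_h=\mathbf U_h\mathbf L$ for all $h\in\mathcal G_k$.

Sums, products, transposes and inverses of such matrices are again $\mathbb T_k$-linear.

**Proposition 1.** *The $\mathbb T_1$-linear maps are the maps $\mathbf x\mapsto\mathbf L_1\mathbf x$, and the $\mathbb T_2$-linear maps are the maps $\mathbf x\mapsto\mathbf L_1\mathbf x+\mathbf L_2\mathbf x^*$, with tessarine matrices $\mathbf L_1,\mathbf L_2$. Two vectors are cross $\mathbb T_k$-proper if and only if their real cross-covariance is $\mathbb T_k$-linear.*

*Proof.* For $k=1$, the first claim is the definition of a module map. For $k=2$, note that the conjugation $*$ commutes with $\mathbf U_{\eta'}$ and anticommutes with $\mathbf U_\eta$. Any $\mathbb T_2$-linear $\mathbf L$ is the sum of the two matrices $\frac12(\mathbf L\mp\mathbf U_\eta\mathbf L\mathbf U_\eta)$. The first is $\mathbb T_1$-linear, and the second becomes so when composed with $*$.

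The real cross-covariance carries the same information as $\boldsymbol\Gamma_{\mathbf x\mathbf y}$ together with the three matrices $\boldsymbol\Gamma_{\mathbf x\mathbf y^\nu}$. Multiplying both vectors by $\eta'$ changes the sign of those with $\nu=\eta,\eta''$ and fixes the others. Multiplying by $\eta$ does the same with $\nu=*,\eta''$. The second claim follows. ∎

## 3. Problem formulation

In real coordinates, the model of [5] with $R$ sensors is
$$\mathbf x(t+1)=\mathbf F(t)\mathbf x(t)+\mathbf u(t)\quad(t\ge0),\qquad \mathbf z(t)=\mathbf C\mathbf x(t)+\mathbf v(t)\quad(t\ge1),$$
where $\mathbf C=\mathbf 1_R\otimes\mathbf I_{4n}$. The pair $(\mathbf u,\mathbf v)$ is white and uncorrelated with $\mathbf x(0)$, whose covariance is $\mathbf P_0$. The noises have covariances $\mathbf Q(t)$ and $\mathbf R(t)$, and cross-covariance $\mathbf S(t)$. We take $\mathbf R(t)$ positive definite and block diagonal over the sensors.

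**Definition 2.** The system is *$\mathbb T_k$-proper* if $\mathbf F(t),\mathbf Q(t),\mathbf R(t),\mathbf S(t)$ and $\mathbf P_0$ are $\mathbb T_k$-linear. It is *nondecaying* if these matrices are constant and $\mathbf F\mathbf P_0\mathbf F^{\mathtt T}+\mathbf Q\succeq\mathbf P_0$.

A *channel* $a=(i,j,\nu)$ is the real component $\nu$ of coordinate $j$ at sensor $i$. The available observations are $\mathbf y(1)=\mathbf z(1)$ and
$$y_a(t)=\gamma_a(t)z_a(t)+(1-\gamma_a(t))\,y_a(t-1),\qquad t\ge2. \tag{1}$$
The Bernoulli variables $\gamma_a(t)$ are independent of each other and of $(\mathbf x(0),\mathbf u,\mathbf v)$. Their means $p_a\in(0,1)$ are known, and $q_a=1-p_a$.

The orbits of $\mathcal G_k$ on the channels are called *blocks*. For $k=1$, a block consists of the four channels with given $(i,j)$. For $k=2$, these split into $\{r,\eta'\}$ and $\{\eta,\eta''\}$. The probabilities are *balanced* if they are constant on each block.

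**Remark 1.** Proposition 1 of [5] prints the pairs $\{r,\eta\}$ and $\{\eta',\eta''\}$ for $k=2$. With the conjugations used there and here, the pairs must be those above. Indeed, multiplying the components of $x$ by their probabilities produces the term $\frac14(p_r+p_\eta-p_{\eta'}-p_{\eta''})x^\eta$, which the printed pairing does not remove.

We allow the observations to be preprocessed before the reduced filter is applied.

**Definition 3.** An *equalizer* $\mathcal B$ is a transformation
$$\mathbf o(t)=\sum_{l=0}^{t-1}\mathbf B(l)\mathbf y(t-l)+\mathbf B'(t)\mathbf y(1),$$
with real $4nR\times4nR$ matrices, where $(\mathbf B(l))_{l\ge0}$ is absolutely summable and has an absolutely summable causal convolution inverse. The start-up matrices $\mathbf B'(t)$ are arbitrary. An equalizer may depend on $k$ and on the probabilities, but not on the system.

Let $\mathcal E^{WL}(t)$ be the minimum of $E\|\mathbf x(t)-\hat{\mathbf x}\|^2$ over all real linear functions $\hat{\mathbf x}$ of $\mathbf y(1),\dots,\mathbf y(t)$. Let $\mathcal E_k^{\mathcal B}(t)$ be the minimum over $\mathbb T_k$-linear functions of $\mathbf o(1),\dots,\mathbf o(t)$.

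For fixed $n$, $R$ and probabilities, the *worst-case loss* $\Lambda_k(\mathcal B)$ is the least constant such that
$$\mathcal E_k^{\mathcal B}(t)\le\Lambda_k(\mathcal B)\,\mathcal E^{WL}(t)$$
for all $t$ and all nondecaying $\mathbb T_k$-proper systems. It is $\infty$ if there is no such constant.

Two equalizers are of special interest. One is the identity $\mathcal I$. The other is the *hold equalizer* $\mathcal H$, whose output is
$$\mathbf w(1)=\mathbf y(1),\qquad w_a(t)=\frac{y_a(t)-q_ay_a(t-1)}{p_a},\quad t\ge2. \tag{2}$$

**Proposition 2.** *We have $\mathbf w=\mathbf z+\mathbf e$, where the $e_a(t)$ are uncorrelated with each other and with $\mathbf x(0),\mathbf u,\mathbf v$. Their variances are $N_a(1)=0$ and, for $t\ge2$,*
$$N_a(t)=\sum_{l\ge1}q_a^l\,V_a\big(t,\min\{l,t-1\}\big)>0,\qquad V_a(t,l)=E\big[(z_a(t)-z_a(t-l))^2\big]. \tag{3}$$
*If the system is $\mathbb T_k$-proper, $V_a(t,l)$ is constant on each block.*

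*Proof.* By (1),
$$e_a(t)=\frac{\gamma_a(t)-p_a}{p_a}\,\big(z_a(t)-y_a(t-1)\big).$$
The first factor is centred and has variance $q_a/p_a$. It is independent of the system and of all other Bernoulli variables, which gives the orthogonality relations.

The held value $y_a(t-1)$ is $z_a(t-\min\{l,t-1\})$, where $l$ is independent of $\mathbf z$ and has law $p_aq_a^{l-1}$. This gives (3), and positivity follows from $\mathbf R(t)\succ0$. Finally, in a proper system all covariances of $(\mathbf x,\mathbf z)$ are $\mathbb T_k$-linear, hence invariant under $\mathcal G_k$. ∎

## 4. Equalized $\mathbb T_k$-linear centralized fusion filtering estimation

For positive numbers $c=(c_a)$ indexed by the channels, put
$$\kappa_k(c)=\max_{\text{blocks }O}\Big(\frac1{|O|}\sum_{a\in O}c_a\Big)\Big(\frac1{|O|}\sum_{a\in O}\frac1{c_a}\Big).$$
The constant that answers our question is
$$\boxed{K_k=\kappa_k(g),\qquad g_a=\sum_{l\ge1}l^2q_a^l=\frac{(1-p_a)(2-p_a)}{p_a^3}.}$$
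Let $\bar{\mathbf N}(t)$ be the diagonal matrix whose entry $a$ is the mean of the $N_b(t)$ over the block of $a$.

**Theorem 1.** *Consider a $\mathbb T_k$-proper system, possibly time-varying.*

1. *The best $\mathbb T_k$-linear estimator of $\mathbf x(t)$ from $\mathbf w(1),\dots,\mathbf w(t)$ is*
$$\hat{\mathbf x}(t|t)=\hat{\mathbf x}(t|t-1)+\mathbf P(t)\mathbf C^{\mathtt T}\boldsymbol\Omega^{-1}(t)\boldsymbol\epsilon(t),$$
*where*
$$\begin{aligned}
\boldsymbol\epsilon(t)&=\mathbf w(t)-\mathbf C\hat{\mathbf x}(t|t-1),\\
\boldsymbol\Omega(t)&=\mathbf C\mathbf P(t)\mathbf C^{\mathtt T}+\mathbf R(t)+\bar{\mathbf N}(t),\\
\boldsymbol\Theta(t)&=\mathbf F(t)\mathbf P(t)\mathbf C^{\mathtt T}+\mathbf S(t),\\
\hat{\mathbf x}(t+1|t)&=\mathbf F(t)\hat{\mathbf x}(t|t-1)+\boldsymbol\Theta(t)\boldsymbol\Omega^{-1}(t)\boldsymbol\epsilon(t),\\
\mathbf P(t+1)&=\mathbf F(t)\mathbf P(t)\mathbf F^{\mathtt T}(t)+\mathbf Q(t)-\boldsymbol\Theta(t)\boldsymbol\Omega^{-1}(t)\boldsymbol\Theta^{\mathtt T}(t),
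\end{aligned}$$
*with $\hat{\mathbf x}(1|0)=\mathbf 0$ and $\mathbf P(1)=\operatorname{Cov}(\mathbf x(1))$. All these matrices are $\mathbb T_k$-linear, and*
$$\mathcal E_k^{\mathcal H}(t)=\operatorname{tr}\big[\mathbf P(t)-\mathbf P(t)\mathbf C^{\mathtt T}\boldsymbol\Omega^{-1}(t)\mathbf C\mathbf P(t)\big].$$

2. *With the convention $\kappa_k(N(1))=1$,*
$$\mathcal E_k^{\mathcal H}(t)\le\max_{s\le t}\kappa_k(N(s))\cdot\mathcal E^{WL}(t).$$

3. *If the system is nondecaying, then $\mathcal E_k^{\mathcal H}(t)\le K_k\,\mathcal E^{WL}(t)$ for all $t$.*

**Theorem 2.** *For all $n,R\ge1$, $k=1,2$, and probabilities $p_a\in(0,1)$:*

1. *$\Lambda_k(\mathcal I)=1$ if the probabilities are balanced, and $\Lambda_k(\mathcal I)=\infty$ otherwise.*
2. *Every equalizer satisfies $\Lambda_k(\mathcal B)\ge K_k$, and $\Lambda_k(\mathcal H)=K_k$.*

*Both statements remain true if the worst case is taken only over stationary systems with $\mathbf F$ of spectral radius less than one, $\mathbf Q\succ0$ and $\mathbf S=\mathbf 0$.*

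**Remark 2.** By Proposition 1, the filter runs on tessarine vectors of length $kn$ and inverts a tessarine matrix of order $knR$, as in [5]. The variances $N_a(t)$ require no inversion. With $\mathbf c_a(t)=E[\mathbf x(t)y_a(t-1)]$ and $m_a(t)=E[y_a^2(t-1)]$, Equation (1) gives
$$\begin{aligned}
N_a(t)&=(q_a/p_a)\big(E[z_a^2(t)]-2(\mathbf C\mathbf c_a(t))_a+m_a(t)\big),\\
\mathbf c_a(t+1)&=p_aE[\mathbf x(t+1)z_a(t)]+q_a\mathbf F(t)\mathbf c_a(t),\\
m_a(t+1)&=p_aE[z_a^2(t)]+q_am_a(t),
\end{aligned}$$
where $(p_a,q_a)$ is read as $(1,0)$ at $t=1$.

**Remark 3.** The first part of Theorem 2 concerns the *best* $\mathbb T_k$-linear estimator from the raw observations. The loss therefore remains unbounded if the algorithm of [5] is run with averaged probabilities or retuned gains.

## 5. Numerical Example

All values in this section come from closed formulas.

### 5.1. Example 1

The motion model in Example 2 of [5] is a time-invariant, $\mathbb T_1$-proper double integrator started from rest. It is thus nondecaying, although not stable. Suppose that half of the channels in each block have probability $p$ and the other half $p'$. Then $K_k=(g+g')^2/(4gg')$, which takes the following values.

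| $(p,p')$ | (0.79, 0.81) | (0.7, 0.8) | (0.5, 0.6) | (0.3, 0.4) | (0.1, 0.2) |
|---|---|---|---|---|---|
| $K_k$ | 1.009 | 1.209 | 1.187 | 1.320 | 2.901 |

In the first case, the equalized filter is within 1% of the WL optimum at all times. The same guarantee holds for every nondecaying proper system, with any number of sensors. Without equalization, no finite guarantee holds over this class.

### 5.2. Example 2

This example shows that time invariance alone does not suffice in Theorem 1(3). Let $n=R=k=1$ and choose $0<\lambda^2<q_{\min}<q_*<q_{\max}$. Put $\boldsymbol\Pi_\pm=(\mathbf I\pm\mathbf U_{\eta'})/2$. For a horizon $t$, take
$$\mathbf u=\mathbf 0,\quad \mathbf R=\mathbf I,\quad \mathbf F=\mathbf U_\eta\boldsymbol\Pi_++\lambda\boldsymbol\Pi_-,\quad \mathbf P_0=\boldsymbol\Pi_++q_*^{-t}\boldsymbol\Pi_-.$$
Then $V_a(s,l)=3-\cos(l\pi/2)+\frac12q_*^{-t}(\lambda^{s-l}-\lambda^s)^2$. By (3), for $s\ge2$ the variance $N_a(s)$ lies between two positive constant multiples of $1+q_*^{-t}q_a^s$.

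Here $\bar{\mathbf N}(s)=\bar N(s)\mathbf I$, so the recursion of Theorem 1 splits along $\boldsymbol\Pi_\pm$. Its $\boldsymbol\Pi_+$ part gives
$$\mathcal E_1^{\mathcal H}(t)\ge\frac{2}{2+\sum_{s=2}^t(1+\bar N(s))^{-1}}\longrightarrow1,$$
because the sum is $O((q_*/q_{\max})^t)$.

Now take a channel $a$ with $q_a=q_{\min}$, and put $\theta=\log q_*/\log q_{\min}<1$. For $\theta t\le s\le t$, the variance $N_a(s)$ is bounded and that of $\boldsymbol\Pi_-\mathbf x(s)$ is exponentially small in $t$. The vector $\boldsymbol\Pi_+\mathbf x(s)$ changes sign every two steps and is determined by two consecutive values of its component $a$. Signed averages of $w_a(s)$ over this window therefore give $\mathcal E^{WL}(t)=O(1/t)$, so the loss is unbounded.

## 6. Discussion

Unequal dropout rates have two effects. First, they pass the components through different low-pass filters, which mixes the signal with its conjugates. This causes the unbounded loss, and (2) removes it exactly. Second, they add noises of different variances. For nondecaying systems this costs at most $K_k$, and the bound is approached by slowly rotating signals observed through accurate sensors. Near balanced probabilities, $K_k-1$ is quadratic in the imbalance.

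The proofs of Theorem 1 and Theorem 2(1) use only that $\mathcal G_k$ acts by signed permutations. They therefore also apply to complex and quaternion strictly linear filters. The proof of sharpness uses commutativity, and we do not claim it for quaternions.

Throughout, the benchmark is the LLMS estimator of [5]. Estimators that detect the individual dropouts, and equalizers that vary in time or are designed for one system, are outside the minimax statement.

## Appendix A. Proof of Theorem 1

Since (2) is invertible, every linear estimator has the form $\mathbf A\vec{\mathbf w}$, where $\vec{\mathbf w}$ stacks $\mathbf w(1),\dots,\mathbf w(t)$. Define $\vec{\mathbf z}$ likewise, and let $\mathbf A_{s,a}$ be the column that multiplies $w_a(s)$. By Proposition 2, the mean squared error is
$$\varphi(\mathbf A)+\sum_{s,a}N_a(s)\|\mathbf A_{s,a}\|^2,\qquad \varphi(\mathbf A)=E\|\mathbf x(t)-\mathbf A\vec{\mathbf z}\|^2. \tag{A1}$$

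**Part 1.** If $\mathbf A$ is $\mathbb T_k$-linear, then $\|\mathbf A_{s,a}\|$ is constant on blocks. Hence (A1) does not change when the $N_a(s)$ are replaced by their block means.

After this replacement, (A1) is the error for a system without dropouts and with measurement noise covariance $\mathbf R(s)+\bar{\mathbf N}(s)$. The stated recursion is the Kalman filter of that system [13], so it minimizes the modified error over all $\mathbf A$. It involves only $\mathbb T_k$-linear matrices. It therefore also minimizes (A1) over the $\mathbb T_k$-linear $\mathbf A$, with the same minimum.

**Part 2.** Let $\mathbf A$ give the WL estimator, and consider the $\mathbb T_k$-linear matrix
$$\tilde{\mathbf A}=\frac1{|\mathcal G_k|}\sum_{h\in\mathcal G_k}\mathbf U_h^{\mathtt T}\mathbf A\mathbf U_h.$$
Properness gives $\varphi(\mathbf U_h^{\mathtt T}\mathbf A\mathbf U_h)=\varphi(\mathbf A)$, so $\varphi(\tilde{\mathbf A})\le\varphi(\mathbf A)$ by convexity. For $s\ge2$ and $a$ in a block $O$, the triangle and Cauchy–Schwarz inequalities give
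$$\|\tilde{\mathbf A}_{s,a}\|^2\le\Big(\frac1{|O|}\sum_{b\in O}\|\mathbf A_{s,b}\|\Big)^2\le\frac1{|O|^2}\Big(\sum_{b\in O}\frac1{N_b(s)}\Big)\sum_{b\in O}N_b(s)\|\mathbf A_{s,b}\|^2.$$
Multiplying by $N_a(s)$, summing, and using (A1) proves the claim.

**Part 3** rests on the following inequality.

**Lemma A1.** *Let $V_1,\dots,V_m\ge0$ satisfy $\sqrt{V_{l+l'}}\le\sqrt{V_l}+\sqrt{V_{l'}}$ whenever $l+l'\le m$. Put $V_l=V_m$ for $l>m$. Then*
$$q\longmapsto\frac{\sum_{l\ge1}V_l\,q^l}{\sum_{l\ge1}l^2q^l}$$
*is nonincreasing on $(0,1)$.*

*Proof.* The quotients $V_l/l^2$ need not be monotone, so we first sum twice. Put $I_j=\sum_{l<j}(j-l)V_l$. We claim that
$$(j^2-1)V_j\le12I_j,\qquad j\ge1. \tag{A2}$$

For $l<j\le m$, subadditivity and Cauchy–Schwarz give $V_j\le j\big(V_l/l+V_{j-l}/(j-l)\big)$, that is,
$$\frac{l(j-l)}jV_j\le(j-l)V_l+lV_{j-l}.$$
Summing over $l$ and using $\sum_{l<j}l(j-l)=j(j^2-1)/6$ proves (A2) for $j\le m$.

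Next, summing $V_m\le2(V_l+V_{m-l})$ gives $\sum_{l<m}V_l\ge(m-1)V_m/4$. For $j\ge m$ it follows that
$$12(I_{j+1}-I_j)=12\sum_{l\le j}V_l\ge3jV_m\ge(2j+1)V_m.$$
Thus (A2) holds for all $j$ by induction.

For the sequence $l^2$, the corresponding sums are $I_j^\circ=j^2(j^2-1)/12$. The second differences of $I_j$ and $I_j^\circ$ are $V_j$ and $j^2$. Hence $\Delta_j=I_{j+1}I_j^\circ-I_jI_{j+1}^\circ$ satisfies $\Delta_1=0$ and, by (A2),
$$\Delta_j-\Delta_{j-1}=V_jI_j^\circ-j^2I_j\le0.$$
So $I_j/I_j^\circ$ is nonincreasing for $j\ge2$.

Multiplying the numerator and denominator of the quotient in the statement by $q/(1-q)^2$ turns it into $\sum I_jq^j/\sum I_j^\circ q^j$. This is the mean of $I_j/I_j^\circ$ under weights proportional to $I_j^\circ q^j$. Its derivative with respect to $\log q$ is the covariance of $j$ and $I_j/I_j^\circ$ under these weights, which is nonpositive. This last step is the classical criterion of [14]. ∎

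In a nondecaying system,
$$\operatorname{Cov}(\mathbf x(s+1))-\operatorname{Cov}(\mathbf x(s))=\mathbf F^s(\mathbf F\mathbf P_0\mathbf F^{\mathtt T}+\mathbf Q-\mathbf P_0)(\mathbf F^s)^{\mathtt T}\succeq0.$$
The increment $\mathbf z(s)-\mathbf z(s-l)$ equals $\mathbf C(\mathbf F^l-\mathbf I)\mathbf x(s-l)$ plus an uncorrelated noise term whose covariance does not depend on $s$. Therefore $V_a(s,l)$ is nondecreasing in $s>l$. For $l+l'\le s-1$, we obtain
$$\sqrt{V_a(s,l+l')}\le\sqrt{V_a(s,l)}+\sqrt{V_a(s-l,l')}\le\sqrt{V_a(s,l)}+\sqrt{V_a(s,l')}.$$

Lemma A1 thus applies to (3) with $m=s-1$. Two channels $a,b$ of one block share the same $V$. If $q_a\ge q_b$, then
$$1\le\frac{N_a(s)}{N_b(s)}\le\frac{g_a}{g_b}.$$
The product defining $\kappa_k(c)$ equals $(2|O|^2)^{-1}\sum_{a,b\in O}(c_a/c_b+c_b/c_a)$, and $\xi+1/\xi$ increases on $[1,\infty)$. Hence $\kappa_k(N(s))\le K_k$, and Part 3 follows from Part 2. ∎

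## Appendix B. Proof of Theorem 2

Theorem 1 gives $\Lambda_k(\mathcal H)\le K_k$. If the probabilities are balanced, then $K_k=1$ and (2) is itself $\mathbb T_k$-linear, so $\Lambda_k(\mathcal I)=1$. It remains to prove the lower bounds.

Fix an equalizer $\mathcal B$ with $\Lambda=\Lambda_k(\mathcal B)<\infty$. Put $\mathbf H(l)=\operatorname{diag}(p_aq_a^l)$, and let $\mathbf W$ be the convolution $\mathbf B*\mathbf H$. Inverting (2) gives
$$\mathbf o(\tau)=\sum_{s=2}^\tau\mathbf W(\tau-s)\mathbf w(s)+(\text{a linear function of }\mathbf w(1)). \tag{B1}$$
The sequence $\mathbf W$ has a summable causal inverse $\mathbf M$. The matrix $\hat{\mathbf M}(\zeta)=\sum_{l\ge0}\mathbf M(l)\zeta^{-l}$ is continuous and invertible on $|\zeta|=1$.

### B.1. Test systems

For $\zeta=e^{\iota\omega}$, a *test system* has
$$\mathbf u=\mathbf 0,\qquad \mathbf F=\cos\omega\,\mathbf I+\sin\omega\,\mathbf U_\eta,\qquad \mathbf R=\operatorname{diag}(r_a),$$
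where the $r_a>0$ are constant on blocks and $\mathbf P_0$ is a $\mathbb T_1$-linear orthogonal projector. The matrix $\mathbf F$ is orthogonal and commutes with $\mathbf P_0$, so the system is stationary and $\mathbb T_k$-proper.

By Proposition 2, $\mathbf w(s)$ is $\mathbf C\mathbf F^{s-t}\mathbf x(t)$ plus an uncorrelated white noise. This noise has a diagonal covariance $\mathbf D(s)\succeq\mathbf R$, which converges to $\mathbf D=\operatorname{diag}(D_a)$. Writing $V_a(l)=V_a(s,l)$, we have
$$D_a=r_a+\sum_{l\ge1}q_a^lV_a(l).$$
An estimator $\sum_{s\le t}\mathbf A_s\mathbf w(s)$ has error
$$\Big\|\Big(\mathbf I-\sum_s\mathbf A_s\mathbf C\mathbf F^{s-t}\Big)\mathbf P_0\Big\|^2+\sum_s\|\mathbf A_s\mathbf D(s)^{1/2}\|^2. \tag{B2}$$

**Lemma B1.** *Suppose that a test system has $\limsup_t t\,\mathcal E^{WL}(t)\le c<\infty$. Put $\sigma=1$ if $\zeta=\pm1$, and $\sigma=2$ otherwise. Then there is a complex $4n\times4nR$ matrix $\mathbf X$ such that:*

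1. *$\mathbf X\mathbf C\mathbf f=\mathbf f$ whenever $\mathbf P_0\mathbf f=\mathbf f$ and $\mathbf F\mathbf f=\zeta\mathbf f$;*
2. *$\sigma\|\mathbf X\mathbf D^{1/2}\|^2\le\Lambda c$;*
3. *$\mathbf X\hat{\mathbf M}(\zeta)$ commutes with $\mathbf U_h$ for all $h\in\mathcal G_k$.*

*Proof.* Write the best $\mathbb T_k$-linear estimator at time $t$ as $\sum_\tau\mathbf L_\tau\mathbf o(\tau)=\sum_s\mathbf A_s\mathbf w(s)$, with coefficients depending on $t$. Its error is at most $(\Lambda c+o(1))/t$, so (B2) gives $\sum_s\|\mathbf A_s\|^2=O(1/t)$. The matrices $\mathbf X_t=\sum_s\zeta^{s-t}\mathbf A_s$ are then bounded. Let $\mathbf X$ be a limit point.

Claim 1 holds because the first term of (B2) tends to zero.

For real numbers $b_s$ and a suitable phase $\phi$,
$$\Big|\sum_{s\le t}b_s\zeta^s\Big|^2=\Big(\sum_{s\le t}b_s\cos(s\omega+\phi)\Big)^2\le\Big(\frac t\sigma+O(1)\Big)\sum_{s\le t}b_s^2,$$
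where the $O(1)$ term depends only on $\omega$. Given $\varepsilon\in(0,1)$, discard the finitely many $s$ for which $\mathbf D(s)\succeq(1-\varepsilon)\mathbf D$ fails. This changes $\mathbf X_t$ by $O(t^{-1/2})$. Applying the inequality to each entry of $\mathbf A_s\mathbf D^{1/2}$ and using (B2) gives $\sigma\|\mathbf X\mathbf D^{1/2}\|^2\le\Lambda c/(1-\varepsilon)$. This proves claim 2.

By (B1), $\mathbf A_s=\sum_{\tau=s}^t\mathbf L_\tau\mathbf W(\tau-s)$ for $s\ge2$. Hence $\mathbf L_\tau=\sum_{s=\tau}^t\mathbf A_s\mathbf M(s-\tau)$ for $\tau\ge2$, and
$$\sum_{\tau=2}^t\zeta^{\tau-t}\mathbf L_\tau=\sum_{s=2}^t\zeta^{s-t}\mathbf A_s\sum_{l=0}^{s-2}\mathbf M(l)\zeta^{-l}.$$
The left side commutes with every $\mathbf U_h$. With $\mu_s=\sum_{l\ge s-1}\|\mathbf M(l)\|\to0$, the right side differs from $\mathbf X_t\hat{\mathbf M}(\zeta)$ by at most
$$\sum_{s\le t}\|\mathbf A_s\|\mu_s=O(t^{-1/2})\,o(t^{1/2})=o(1).$$
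Claim 3 follows. ∎

### B.2. The frequencies $0$ and $\pi$

Let $\zeta=\pm1$ and $\mathbf P_0=\mathbf I$. Take $r_a=1$ on the channels of sensor $i$ and $r_a=\rho$ elsewhere. Let $\mathbf E_i$ be the matrix that selects sensor $i$.

The estimator $t^{-1}\sum_s\zeta^{t-s}\mathbf E_i\mathbf w(s)$ shows that Lemma B1 applies with $c$ equal to the sum of the $D_a$ over sensor $i$. This number does not depend on $\rho$. As $\rho\to\infty$, claim 2 forces the columns of $\mathbf X$ belonging to the other sensors to tend to zero. Since $\mathbf X\mathbf C=\mathbf I$ by claim 1, we get $\mathbf X\to\mathbf E_i$.

By claim 3, $\mathbf E_i\hat{\mathbf M}(\zeta)$ is $\mathbb T_k$-linear for each $i$. Therefore
$$\hat{\mathbf M}(1)\text{ and }\hat{\mathbf M}(-1)\text{ are }\mathbb T_k\text{-linear}. \tag{B3}$$

For $\mathcal B=\mathcal I$, we have $\hat{\mathbf M}(-1)=\operatorname{diag}(2/p_a-1)$. This matrix is $\mathbb T_k$-linear only if the probabilities are balanced, which proves Part 1.

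### B.3. Small positive frequencies

Fix a block $O$, belonging to coordinate $j$ of some sensor. Let $\mathbf f\in\mathbb C^{4n}$ equal $\frac12(1,-\iota,1,-\iota)$ on the four components of coordinate $j$, and zero elsewhere. Then $\mathbf U_\eta\mathbf f=\iota\mathbf f$ and $\mathbf U_{\eta'}\mathbf f=\mathbf f$, and $\mathbf f,\bar{\mathbf f}$ are orthonormal. In particular, $\mathbf F\mathbf f=\zeta\mathbf f$ and $\mathbf f^{\mathtt H}\mathbf U_h=\chi(h)\mathbf f^{\mathtt H}$ with $|\chi(h)|=1$.

For $0<\omega<\pi$, take $\mathbf P_0=\mathbf f\mathbf f^{\mathtt H}+\bar{\mathbf f}\mathbf f^{\mathtt T}$, with $r_a=\omega^3$ on $O$ and $r_a=1$ elsewhere. On $O$, we have $V_a(l)=2\omega^3+1-\cos l\omega$. By dominated convergence, as $\omega\to0$,
$$\frac{2D_a}{\omega^2}\to g_a\quad(a\in O),\qquad \frac{2D_a}{\omega^2}\to\infty\quad(a\notin O). \tag{B4}$$

Put $d=4/\sum_{a\in O}D_a^{-1}$. Let $\boldsymbol\beta$ be the row with entries $\beta_a=d\,\overline{(\mathbf C\mathbf f)_a}/D_a$ on $O$ and zero elsewhere. Then $\boldsymbol\beta\mathbf C\mathbf f=1$ and $\boldsymbol\beta\mathbf D\boldsymbol\beta^{\mathtt H}=d$.

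For the real coefficients $\mathbf A_s=(2/t)\operatorname{Re}(\zeta^{t-s}\mathbf f\boldsymbol\beta)$, the first term of (B2) is $O(t^{-2})$, because $\sum_s\zeta^{2s}$ is bounded. The second term is $2t^{-2}\sum_s\boldsymbol\beta\mathbf D(s)\boldsymbol\beta^{\mathtt H}$. Lemma B1 thus applies with $c=2d$, and the row $\boldsymbol\alpha=\mathbf f^{\mathtt H}\mathbf X$ satisfies
$$\boldsymbol\alpha\mathbf C\mathbf f=1,\qquad \sum_aD_a|\alpha_a|^2\le\frac{4\Lambda}{\sum_{a\in O}D_a^{-1}},\qquad \boldsymbol\alpha\hat{\mathbf M}(\zeta)\mathbf U_h=\chi(h)\,\boldsymbol\alpha\hat{\mathbf M}(\zeta).$$

Let $\omega\to0$. By (B4), these rows are bounded, and any limit point $\boldsymbol\alpha$ is supported on $O$ and satisfies
$$\sum_{a\in O}g_a|\alpha_a|^2\le\frac{4\Lambda}{\sum_{a\in O}g_a^{-1}}. \tag{B5}$$
The matrix $\hat{\mathbf M}(1)$ is invertible and, by (B3), commutes with $\mathbf U_h$. Hence $\boldsymbol\alpha\mathbf U_h=\chi(h)\boldsymbol\alpha$, so $|\alpha_a|$ is constant on $O$.

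Since $\boldsymbol\alpha\mathbf C\mathbf f=1$ and $|(\mathbf C\mathbf f)_a|=\frac12$ on $O$, this constant is at least $2/|O|$. Then (B5) gives
$$\Lambda\ge\frac1{|O|^2}\sum_{a\in O}g_a\sum_{a\in O}\frac1{g_a}.$$
Maximizing over $O$ proves Part 2.

### B.4. Stable systems

Only test systems were used in the lower bounds. Each is the limit, as $\varepsilon\downarrow0$, of the stationary proper systems with the same $\mathbf R$, with $\mathbf S=\mathbf 0$, and with
$$\mathbf F_\varepsilon=\sqrt{1-\varepsilon}\,\mathbf F,\qquad \mathbf P_{0,\varepsilon}=\mathbf P_0+\varepsilon\mathbf I,\qquad \mathbf Q_\varepsilon=\varepsilon\mathbf P_{0,\varepsilon}.$$
For fixed $t$, each of the two errors is the minimum of a quadratic function over a subspace of coefficients that does not depend on $\varepsilon$. The quadratic part is given by $\operatorname{Cov}(\vec{\mathbf w})\succeq\mathbf I_t\otimes\mathbf R\succ0$, so both minima are continuous at $\varepsilon=0$. A bound valid for the stable systems is therefore valid for the test systems. This proves the last assertion. ∎
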